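# Sequential Probability Assignment in Polynomial Time: Cover's Portfolio Is Optimal, and Contextual NML Is Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual normalized maximum likelihood (cNML) attains the minimax regret under logarithmic loss, but it is defined through exponentially large sums. We ask how much of its guarantee survives in polynomial time when the hypothesis class is convex. For mixtures of $d$ experts, the class underlying online portfolio selection, the minimax regret is $(\frac12+o(1))\,d\log(T/d)$. Assuming that learning with errors (LWE) is subexponentially hard with some exponent above $1/2$, we prove that the best regret attainable in polynomial time is $(1+o(1))\,d\log(T/d)$, at every horizon $T=d^c$ with $c>1$. Cover's original universal portfolio is therefore asymptotically optimal among efficient strategies. For general convex classes the gap is nearly as large as it can be. Assuming pseudorandom functions in $\mathsf{NC}^1$, we construct linear classes over explicit polytopes in $\mathbb R^d$ with minimax regret at most $d^{\varepsilon}$, on which every efficient learner has regret at least $d^{1-\varepsilon}$. Finally, under the LWE assumption, the gap is unbounded even for mixtures on a given fixed design.

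## 1 Introduction

In sequential probability assignment, a learner sees a context, announces a distribution over labels, and pays the negative logarithm of the probability it gave to the label that occurs. The same game describes compression with side information and sequential investment [CL06]. Without contexts, Shtarkov [Sht87] identified the minimax regret and the optimal strategy, normalized maximum likelihood (NML). Liu, Attias and Roy [LAR24] did so for adaptively chosen contexts, through the contextual Shtarkov sum and cNML. They left open the design of more efficient algorithms with provable guarantees.

Efficiency cannot be expected for all classes, since a class may consist of pseudorandom functions. The natural candidates are convex classes. There, maximum likelihood is a convex program, and the Bayesian mixture with a uniform prior is computable by log-concave sampling. In dimension $d$ it has regret $O(d\log T)$ [HAK07].

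The basic example is the class of mixtures of $d$ experts. Cover's uniform-prior strategy [Cov91] has regret about $d\log(T/d)$. Cover and Ordentlich halved this with the Dirichlet$(1/2)$ prior [CO96], and then found the exact minimax strategy [OC98]. Kalai and Vempala [KV02] implemented the uniform-prior strategy in polynomial time, but their method needs log-concavity, which the Dirichlet$(1/2)$ prior lacks. This leads to our question:

> *When the class is convex, how close to the minimax regret can a polynomial-time learner come?*

**Main contributions.** All our lower bounds are conditional on the cryptographic assumptions stated in Section 2.

1. We determine the optimal polynomial-time regret for mixtures and portfolios, including its leading constant. It is twice the minimax regret (Theorem 3.1). The lower bound allows randomized, improper learners that see all contexts in advance.
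2. We show that for convex classes in dimension $d$, efficient learners cannot approximate the regret of cNML within a factor $d^{1-\varepsilon}$ (Theorem 4.1). The generic bound $O(d\log T)$ can be nearly the best possible in polynomial time even when the minimax regret is $d^{\varepsilon}$.
3. For mixtures on a given fixed design, we show that efficient learners cannot approximate the regret of NML within a factor $\exp((\log d)^\kappa)$, for some $\kappa>0$ (Theorem 4.3). If LWE is exponentially hard, every $\kappa<1$ is allowed.

**Related work.** Minimax regret has been bounded through sequential entropies [RS15, BFR20, LAR24, JPR25], without control of running time. Work on efficient portfolio selection has pursued the order $d\log T$ at decreasing cost [KV02, ZAK22, JOG22], most recently with cost per round independent of $T$ [Por26]. We know of no earlier lower bound separating efficient portfolio algorithms from the minimax value.

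Computational barriers in online learning are known for Boolean classes built from one-way functions [Blu94, Bun20] and for finite classes accessed through an optimization oracle [HK16]. Those classes are not convex, and taking convex hulls need not preserve either their small regret or a polynomial-size description.

We borrow several tools. Decryption has been represented by low-degree polynomials to prove hardness of learning [KS09], and subexponential LWE is used for halfspaces in [Tie23]. Interpolation on the typical values of a sum appears in [Dan16, AW17]. The connection between pseudoentropy and log loss is studied in [VZ12]. Our tree of keys is that of [GGM86], revealed gradually as in [Blu94, Bun20]. The new ingredients are two ways of exploiting probabilities near zero. One charges an efficient learner for the same mixture weight at many scales. The other makes the fractional points of a convex relaxation contribute little to the Shtarkov sum.

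## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal Y)$ for the distributions on a finite set $\mathcal Y$. A distribution on $\{0,1\}$ is identified with the probability of $1$. Asymptotics are as $d\to\infty$.

**Regret and Shtarkov sums.** In round $t$ the learner sees $x_t\in\mathcal X$, predicts $\hat p_t\in\Delta(\mathcal Y)$ and observes $y_t$. Its regret against a class $\mathcal F$ of maps $\mathcal X\to\Delta(\mathcal Y)$ is
$$\sup_{f\in\mathcal F}\sum_{t=1}^T\log\frac{f(x_t)(y_t)}{\hat p_t(y_t)}.$$
The minimax value is denoted $\mathcal R_T(\mathcal F)$. A context tree $\mathbf x$ specifies $x_t$ as a function of $y_{1:t-1}$. Its contextual Shtarkov sum is
$$S_T(\mathcal F|\mathbf x)=\sum_{y\in\mathcal Y^T}\sup_{f\in\mathcal F}\prod_{t=1}^T f(\mathbf x_t(y_{1:t-1}))(y_t).$$
A fixed design is a tree that ignores the labels.

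**Mixtures and portfolios.** In the class $\mathcal M_d$, a context is a list $x=(x^1,\dots,x^d)$ of expert forecasts in $\Delta(\mathcal Y)$. The hypotheses are $f_w(x)=\sum_kw_kx^k$ for $w\in\Delta([d])$. A portfolio algorithm run on the returns $(x_t^k(y_t))_{k\le d}$ gives a learner for $\mathcal M_d$ with the same regret. Lower bounds for $\mathcal M_d$ therefore apply to portfolio selection.

**Efficient learners.** Inputs and predictions are rational. A learner is *efficient* if it is computed by randomized circuits of size polynomial in $T$ and the input length. This includes all polynomial-time algorithms. Our hard sequences are fixed in advance and have total bit length polynomial in $d$. Expected regret on such a sequence is taken over the learner's coins. Two sequences of random variables are *indistinguishable* if every family of polynomial-size circuits has advantage $o(1)$ between them.

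**Assumption 2.1 (LWE with exponent $\alpha\in(1/2,1)$).** There are moduli $16\le q(\lambda)\le\lambda^{O(1)}$ and noise laws on the integers in $[-q/16,q/16]$ with the following property. Let $s,a_1,a_2,\dots$ be independent and uniform in $\mathbb Z_q^\lambda$, and let $e_i$ be independent noise. Then circuits of size $2^{\lambda^\alpha}$ have advantage $o(1)$ in distinguishing the pairs $(a_i,\langle a_i,s\rangle+e_i)$ from independent uniform pairs.

The standard choice is a prime $q\approx\lambda^2$ and Gaussian noise of width $\lambda$, whose truncation at $q/16$ is negligible. Regev [Reg09] gives a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. The best known attacks take time $2^{\Omega(\lambda)}$.

**Assumption 2.2 (Pseudorandom functions in $\mathsf{NC}^1$).** There are maps $\Phi:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}^\lambda$, each output bit having a formula of size $\lambda^{O(1)}$, with the following property. For every polynomially bounded $b(\lambda)$ and uniform $s$, the string $(\Phi(s,1),\dots,\Phi(s,b))$ is indistinguishable from uniform.

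Such functions exist under the decisional Diffie–Hellman assumption [NR04].

### 2.1 Prior work: minimax regret and the uniform mixture

**Proposition 2.3** ([Sht87, LAR24]). *The minimax regret on a known design $x_{1:T}$ is $\log S_T(\mathcal F|x_{1:T})$, attained by NML. With adaptive contexts, $\mathcal R_T(\mathcal F)=\sup_{\mathbf x}\log S_T(\mathcal F|\mathbf x)$, attained by cNML.*

**Proposition 2.4.** *Let $|\mathcal Y|=d$ and $T/d\to\infty$.*

1. ([OC98, OS04]) *$\mathcal R_T(\mathcal M_d)$ equals the minimax regret of i.i.d. sources on $d$ symbols, which is $(\frac12+o(1))\,d\log(T/d)$.*
2. ([Cov91, CO96, KV02]) *Cover's portfolio has regret at most $\log\binom{T+d-1}{d-1}$. A randomized algorithm running in time $\mathrm{poly}(d,T,\log(1/\eta))$ earns at least half its wealth with probability $1-\eta$, on every market.*

Take $\eta=(dT)^{-2}$ and mix each portfolio with weight $1/T$ of the uniform portfolio. This costs $O(1)$ and caps the regret per round at $\log(dT)$. The result is an efficient learner with expected regret at most $d\log(T/d)+O(d)$.

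### 2.2 From pseudorandomness to regret

An efficient learner must pay for information that only appears new to it. We use this principle in the following form, proved in Appendix A.

**Lemma 2.5.** *For each $d$, generate a block of consecutive rounds as follows. Draw a pair $(V,z)$, with $z$ uniform on $(\{0,1\}^L)^m$, and then draw the labels $y$ of the block from a law $P_{V,z}$. Here $V$ includes everything shown to the learner up to the end of the block, other than $y$. Suppose that $m\to\infty$ and:*

1. *polynomial-size circuits can evaluate $P_{V,z}$ exactly and sample it within $o(1)$ in total variation;*
2. *$(V,z)$ is indistinguishable from a pair $(V',z)$ with $V'$ independent of $z$;*
3. *when $y\sim P_{V',z}$, some function of $(V',y)$ recovers all but an expected $o(1)$ fraction of the $m$ coordinates of $z$.*

*Then the expected loss of any efficient learner on the block exceeds that of $P_{V,z}$ by at least $(1-o(1))\,mL\log2$.*

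Circuits are nonuniform, so we may apply the lemma to the worst block for each $d$. The $o(1)$ is thus uniform over the blocks in our constructions.

## 3 The optimal efficient regret for mixtures

**Theorem 3.1 (Main result: mixtures and portfolios).** *Suppose Assumption 2.1 holds for some $\alpha>1/2$. Let $|\mathcal Y|=d$ and $d^{c_1}\le T\le d^{c_2}$ for constants $1<c_1\le c_2$. For every efficient learner there is a sequence on which its expected regret against $\mathcal M_d$ is at least*
$$(1-o(1))\,d\log(T/d)=(2-o(1))\,\mathcal R_T(\mathcal M_d).$$
*This holds even if the learner receives all contexts in advance. The bound is attained by the efficient implementation of Cover's portfolio.*

The proof uses Regev's encryption. A bit $z$ is encrypted under the key $s\in\mathbb Z_q^\lambda$ as
$$C=(a,\ \langle a,s\rangle+e+z\lfloor q/2\rfloor),$$
with fresh $a$ and $e$. Under Assumption 2.1, ciphertexts are indistinguishable from uniform strings even when the plaintexts are given. The next lemma says that decryption is linear in relatively few features of the key, apart from rare errors of one sign.

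**Lemma 3.2 (One-sided linear decryption).** *For $0<\epsilon\le1/\lambda$ there are integers $n\le W$, with $W\ge\lambda$ and*
$$\log W=O\big(\sqrt{\lambda\log(1/\epsilon)}\,\log^2\lambda\big),$$
*and maps $\varphi$ from keys to $\{0,1\}^n$ and $\psi$ from $\mathbb Z_q^{\lambda+1}$ to rational vectors in $[0,W]^n$, computable in time $\mathrm{poly}(W)$, with the following property. Whenever $C$ encrypts $z$ under $s$, the* defect
$$\omega=W+z-\langle\psi(C),\varphi(s)\rangle$$
*lies in $[0,2W]$. For a uniform key and a fresh encryption, $\omega=0$ with probability at least $1-\epsilon$.*

**Proof sketch of Theorem 3.1.** The first context contains encryptions of almost $d$ random numbers, and the label frequencies encode these numbers. An efficient learner cannot decrypt, so it pays about $\frac12\log(T/d)$ for each number.

A mixture can reproduce the frequencies. It uses $d^{o(1)}$ experts for the features of the key, and one expert per label to correct the defect. The correction is a valid weight because defects are nonnegative. Almost all defects vanish, so almost all of these weights are still unused.

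We then repeat the construction with a fresh key, at probabilities too small for the first stage to detect. A label seen about $M$ times can absorb a perturbation of $\sqrt M$ in its expected count. The second stage therefore costs the learner $\frac14\log(T/d)$ per weight, the third costs $\frac18\log(T/d)$, and the series sums to $\log(T/d)$. Appendix B gives the full proof.

### 3.1 Application: Dirichlet priors

The Dirichlet$(\nu,\dots,\nu)$ prior is log-concave exactly when $\nu\ge1$. Below this threshold, no efficient strategy comes close to the wealth of the corresponding universal portfolio.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, fix $\nu\in(0,1)$. For every efficient portfolio algorithm there is a market on which its expected log wealth falls short of that of the Dirichlet$(\nu)$ universal portfolio by at least $(1-\max\{\nu,\frac12\}-o(1))\,d\log(T/d)$.*

*Proof.* Expand wealth as a sum over sequences of assets, as in [CO96]. The exponentiated regret of the Dirichlet$(\nu)$ portfolio is at most the maximum, over counts $n_1+\dots+n_d=T$, of
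$$\frac{\Gamma(T+d\nu)}{\Gamma(d\nu)}\prod_k\frac{\Gamma(\nu)(n_k/T)^{n_k}}{\Gamma(n_k+\nu)}=e^{O(d)}(T/d)^{d\nu}\prod_k(n_k+1)^{1/2-\nu},$$
where we used Stirling's formula. The last product is at most $1$ if $\nu\ge\frac12$, and at most $(T/d+1)^{d(1/2-\nu)}$ otherwise. The regret is thus at most $\max\{\nu,\frac12\}\,d\log(T/d)+O(d)$. Subtract this from the bound of Theorem 3.1. ∎

## 4 Contextual NML is inapproximable for convex classes

For $\mathcal M_d$ with unrestricted contexts, the minimax regret is already of order $d\log(T/d)$, which limits the gap. The larger promise of cNML is to exploit classes whose complexity is far below their dimension. Efficient learners cannot do this in general.

**Theorem 4.1 (Main result: convex classes).** *Suppose Assumption 2.2 holds, and let $\varepsilon>0$. There is a constant $c$ such that, for infinitely many $d$ and $T=d^c$, there is a binary-label class $\mathcal F=\{f_\theta:\theta\in K\}$ with these properties:*

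1. *$K\subseteq[0,1]^d$ is a polytope given by $O(d)$ explicit inequalities, and $f_\theta(x)$ is affine in $\theta$ with explicit coefficients;*
2. *$\mathcal R_T(\mathcal F)\le d^{\varepsilon}$;*
3. *every efficient learner has expected regret at least $d^{1-\varepsilon}$ on some sequence, once $d$ is large enough.*

The upper bound rests on the following estimate of contextual Shtarkov sums.

**Lemma 4.2.** *Let $f_\theta=g_\theta/T$, where $g_\theta(x)=\xi_0(x)+\sum_{i=1}^D\theta_i\xi_i(x)\in[1,T/2]$ and $\theta$ ranges over a bounded set. Suppose this set is partitioned into $\mathcal N$ cells such that, for all $\theta,\theta^\circ$ in the same cell and all $i,x$,*
$$|\theta_i-\theta_i^\circ|\,|\xi_i(x)|\le\sqrt{g_{\theta^\circ}(x)}\,/\,D.\tag{1}$$
*Then $S_T(\mathcal F|\mathbf x)\le2e^2\mathcal N$ for every context tree $\mathbf x$.*

**Proof sketch of Theorem 4.1.** The polytope is the linear relaxation of a tree of pseudorandom keys. Its Boolean points generate nearly $d$ pseudorandom bits, and an efficient learner pays for all of them. The difficulty is that its fractional points might generate equally many truly free bits.

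To prevent this, each context names Boolean values for keys to the left of the current leaf. The distance from those values is added to the probability of label $1$, with a large coefficient. A fractional key is at positive distance from every Boolean value. It therefore raises the noise level under all its right siblings, and hides any comparable uncertainty there. Only polylogarithmically many nodes escape this masking, and Lemma 4.2 applies with few cells. See Appendix C.

### 4.1 Fixed designs

The same masking works within the mixture class, with all contexts known in advance.

**Theorem 4.3 (Main result: NML).** *Suppose Assumption 2.1 holds with exponent $\alpha$, and let $0<\kappa<2-1/\alpha$. Consider $\mathcal M_d$ with binary labels and $T=d^{15}$. For every efficient learner that receives the contexts in advance, and infinitely many $d$, there is a sequence $(x_{1:T},y_{1:T})$ on which its expected regret is at least $d/2$, although*
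$$\log S_T(\mathcal M_d|x_{1:T})\le d\exp\big(-(\log d)^\kappa\big).$$

## 5 Discussions

Under our assumptions, convexity and tractable maximum likelihood do not make the minimax regret attainable. The bounds apply to all efficient strategies, including those obtained from relaxations of the contextual Shtarkov sum. Some complexity assumption is needed. The Dirichlet$(1/2)$ predictions are ratios of $\#\mathsf P$ functions, so an unconditional Theorem 3.1 would give superpolynomial circuit lower bounds for $\#\mathsf P$.

Two questions remain. We do not know whether Theorem 3.1 follows from polynomial hardness of LWE. Also, all three constructions use probabilities near zero, and we do not know whether similar gaps occur for explicit convex classes with probabilities bounded away from zero.

## A Proofs for Section 2

**Proof of Lemma 2.5.** Given $V$ and its coins, the learner defines a distribution $Q$ on the label sequences of the block. Its excess loss is $Z=\log(P_{V,z}(y)/Q(y))$. Fix $\eta\in(0,1)$, put $\tau=\lfloor(1-\eta)mL\rfloor$, and let
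$$E=\{P_{V,z}(y)\le2^\tau Q(y)\}.$$

First run the experiment with $V'$ in place of $V$. By condition 3 and Markov's inequality, with probability $1-o(1)$ the vector $z$ lies in a Hamming ball $B(V',y)$ of radius $o(m)$. Such a ball has $2^{o(mL)}$ elements. Conditionally on $V'$ and the coins, $z$ is uniform, so
$$\Pr\big(E,\ z\in B(V',y)\big)\le2^{-mL}\sum_y|B(V',y)|\,2^\tau Q(y)\le2^{-\eta mL+o(mL)}.$$
Hence $\Pr(E)=o(1)$ in this experiment.

By condition 1, a polynomial-size circuit given $(V,z)$ can sample $y$, run the learner and test $E$. By condition 2, $\Pr(E)=o(1)$ in the original experiment too. In that experiment $\mathbb E e^{-Z}\le1$, so $\mathbb E\max\{-Z,0\}\le1$. Therefore $\mathbb EZ\ge(1-o(1))\,\tau\log2-1$. Since $\eta$ was arbitrary, the lemma follows. ∎

In the constructions below, the sequence is drawn at random independently of the learner's coins. A lower bound on the average regret then holds for some fixed sequence.

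## B Proofs for Section 3

### B.1 Proof of Lemma 3.2

**Decryption depends on few sums.** Fix $C=(a,c)$ and let $H=\lceil\log_2(16\lambda)\rceil$. For $j\in[\lambda]$, define bits $b_{j,k}(s_j)$ and their sums by
$$\Big\lfloor2^H\,\frac{a_js_j\bmod q}{q}\Big\rfloor=\sum_{k=0}^{H-1}2^kb_{j,k}(s_j),\qquad S_k(s)=\sum_{j=1}^\lambda b_{j,k}(s_j).$$
Modulo $1$, the number $2^{-H}\sum_k2^kS_k$ is within $\lambda2^{-H}\le1/16$ of $\langle a,s\rangle/q$. If $C$ encrypts $z$ under $s$, then
$$c/q-2^{-H}\sum_k2^kS_k$$
is within $\frac1{16}+\frac1{16}+\frac1{32}<\frac14$ of $z/2$ modulo $1$. Let $\mathrm{Dec}(S)\in\{0,1\}$ indicate whether this number is nearer to $1/2$ than to $0$ modulo $1$. Then $z=\mathrm{Dec}(S(s))$.

**The sums are concentrated.** For fixed $a$ and uniform $s$, each $S_k$ is a sum of independent bits, and its mean $\mu_k$ is computable from $a$. Put
$$r=\Big\lceil\sqrt{\tfrac\lambda2\log(2H/\epsilon)}\Big\rceil,\qquad I_k=\{0,\dots,\lambda\}\cap[\mu_k-r,\mu_k+r],\qquad I=\prod_kI_k.$$
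Hoeffding's inequality and a union bound give $\Pr(S(s)\notin I)\le\epsilon$.

**One-sided interpolation.** Let $p_0$ be the tensor-product Lagrange interpolant of $\mathrm{Dec}$ on $I$. Its degree is at most $2rH$. Each univariate Lagrange factor has absolute value at most $\lambda^{2r}$ on $\{0,\dots,\lambda\}$. Hence $|p_0|\le\Lambda:=(\lambda+1)^H\lambda^{2rH}$ on $\{0,\dots,\lambda\}^H$. Define
$$p(S)=p_0(S)-\Lambda\sum_k\prod_{u\in I_k}(S_k-u)^2.$$
On $I$ we have $p=\mathrm{Dec}$. At every other point of $\{0,\dots,\lambda\}^H$ the sum is a positive integer, so $p\le0$. Thus $p(S(s))\le z$ always, with equality when $S(s)\in I$.

**Linearization.** The degree of $p$ is at most $D=(2r+1)H$, and each $S_k$ is a sum of some of the $\lambda q$ indicators $\mathbf 1\{s_j=u\}$. Expanding gives $p(S(s))=\langle\psi_0(C),\varphi_0(s)\rangle$, where $\varphi_0$ lists all $n_0\le(\lambda q+1)^D$ monomials of degree at most $D$ in these indicators.

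Each factor $S_k-u$ has coefficient $\ell_1$ norm at most $2\lambda q$. So $\|\psi_0\|_1\le(\lambda q)^{O(D)}$, and the expansion takes time $(\lambda q)^{O(D)}$. Choose an integer $W=(\lambda q)^{\Theta(D)}$ exceeding $\lambda$, $2n_0+1$ and every $\|\psi_0(C)\|_1$. With $\psi_0^\pm$ the positive and negative parts, set
$$\varphi=(\varphi_0,\ \mathbf 1-\varphi_0,\ 1),\qquad\psi=(\psi_0^+,\ \psi_0^-,\ W-\|\psi_0^-\|_1).$$
Then $0\le\langle\psi,\varphi\rangle=W+p(S(s))$, which gives the claims on the defect. Finally, $\log W=O(rH\log\lambda)$ is of the stated order. ∎

### B.2 Proof of Theorem 3.1

The upper bound was given after Proposition 2.4. For the lower bound, fix an integer $J$. We prove that the expected regret is at least $(1-2^{-J}-o(1))\,d\log(T/d)$, which suffices because $J$ is arbitrary.

**Parameters.** Choose $\alpha'\in(1/2,\alpha)$ and $\lambda=\lceil(\log d)^{1/\alpha'}\rceil$. Every polynomial in $d$ is eventually below $2^{\lambda^\alpha}$. Apply Lemma 3.2 with $\epsilon=\lambda^{-2}$, so that $W=d^{o(1)}$. Put
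$$m=d-Jn-1,\qquad N=\lfloor T/J\rfloor,\qquad M=N/m,$$
and, for $j\in[J]$,
$$L_j=\lfloor2^{-j}\log_2M-3\log_2W\rfloor,\qquad\rho_j=4^{L_j}W^2/M.$$
Then $m=(1-o(1))d$ and $L_j\log2=(1-o(1))\,2^{-j}\log(T/d)$. For large $d$ we have $1\le L_j\le\lambda$. The $\rho_j$ are nonincreasing and at most $W^{-4}$, and
$$\frac{M^{2^{1-j}}}{4W^4}\le M\rho_j\le\frac{M^{2^{1-j}}}{W^4}.\tag{2}$$

**Encrypted numbers.** For each $j$, draw an independent uniform key $s_j$. For each $i\in[m]$, draw $L_j$ uniform bits and encrypt them under $s_j$. Average the bits with weights $2^l/(2^{L_j}-1)$, $0\le l<L_j$, to obtain a number $z_{j,i}$. This number determines the bits, and is uniform on a grid in $[0,1]$ with spacing greater than $2^{-L_j}$.

Average the vectors $\psi(C)$ with the same weights to obtain $\psi_{j,i}\in[0,W]^n$. By Lemma 3.2,
$$\omega_{j,i}:=W+z_{j,i}-\langle\psi_{j,i},\varphi(s_j)\rangle\in[0,2W],\qquad\Pr(\omega_{j,i}\ne0)\le L_j\epsilon\le1/\lambda.$$

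**Contexts.** We use the labels $0,1,\dots,m$. There are $J$ stages of $N$ rounds, with a constant context in each stage. The $d$ experts are as follows.

- The idle expert always predicts label $0$ with certainty.
- For $i\in[m]$, expert $i$ always predicts label $i$ with certainty.
- For $j\in[J]$ and $k\in[n]$, expert $(j,k)$ is idle outside stage $j$. In stage $j$ it gives probability $\psi_{j,i}(k)/(mW)$ to each label $i\in[m]$, and the remainder to $0$.

In the final $T-JN$ rounds, all experts predict $0$ and the label is $0$. These rounds cannot decrease the regret.

**The comparator.** Give weight $\rho_jW\varphi_k(s_j)$ to expert $(j,k)$, and weight $\frac1m\sum_j\rho_j\omega_{j,i}$ to expert $i$. These weights total at most $JW^{-4}(W^2+2W)\le1/2$. Give the remaining weight to the idle expert. In stage $j$ this mixture predicts
$$F_j(i)=\frac1m\Big(\rho_j(W+z_{j,i})+\sum_{j'\ne j}\rho_{j'}\omega_{j',i}\Big)\quad(i\in[m]),\qquad F_j(0)\ge\tfrac12.$$

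**Labels.** In stage $j$, draw the labels independently from
$$P_j(i)=\frac1m\Big(\rho_j(W+z_{j,i})+\sum_{j'<j}\rho_{j'}\omega_{j',i}\Big)\quad(i\in[m]),$$
with the remaining mass on $0$. Omitting the later defects ensures that the labels reveal nothing about later keys.

**The comparator loses little.** We have $F_J=P_J$. For $j<J$ and $i\in[m]$,
$$0\le F_j(i)-P_j(i)\le2JW\rho_{j+1}/m,\qquad F_j(i)\ge\rho_jW/m.$$
Bounding relative entropy by the $\chi^2$ divergence, and using $\rho_jW\le1$,
$$\mathrm{KL}(P_j\|F_j)\le\frac{4J^2W\rho_{j+1}^2}{\rho_j}+8J^2W^2\rho_{j+1}^2\le\frac{12J^2W\rho_{j+1}^2}{\rho_j}.$$
By (2), for large $d$,
$$N\,\mathrm{KL}(P_j\|F_j)\le12J^2Wm\,\frac{(M\rho_{j+1})^2}{M\rho_j}\le\frac{48J^2m}{W^3}\le m.\tag{3}$$

**The learner pays in every stage.** Apply Lemma 2.5 to stage $j$, with $z=(z_{j,i})_{i\le m}$. Let $V$ consist of all contexts, together with the labels and defects of earlier stages. Condition 1 holds because $P_j$ is an explicit rational function of $(V,z)$.

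The variable $V$ is computed efficiently from the ciphertexts of stage $j$ and from data independent of that stage's key, plaintexts and encryption randomness. Define $V'$ by replacing these ciphertexts with uniform strings. Then $V'$ is independent of $z$, and Assumption 2.1 gives condition 2.

For condition 3, fix $i$. With probability at least $1-J/\lambda$, all earlier defects $\omega_{j',i}$ vanish. In that case the count $N_i$ of label $i$ is binomial with parameters $N$ and $\rho_j(W+z_{j,i})/m$. The estimator $N_i/(M\rho_j)-W$ has mean $z_{j,i}$ and variance at most
$$\frac{2W}{M\rho_j}=\frac{2\cdot4^{-L_j}}{W}.$$
By Chebyshev's inequality, rounding it to the grid fails with probability at most $8/W$. The expected fraction of errors is thus at most $J/\lambda+8/W=o(1)$.

Lemma 2.5 and (3) now show that the expected regret is at least
$$\sum_{j=1}^J\big((1-o(1))\,mL_j\log2-m\big)=(1-2^{-J}-o(1))\,d\log(T/d).\qquad∎$$

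## C Proofs for Section 4

Throughout, $\gamma=T^{-2}$, and a hat denotes rounding to a nearest multiple of $\gamma$. An entry of a nonnegative sequence is a *record* if it is positive and more than twice every earlier entry. A sequence of multiples of $\gamma$ in $[0,T]$ has $O(\log T)$ records. An entry that is not a record is either zero or at most twice some earlier entry.

### C.1 Proof of Lemma 4.2

Shtarkov sums are subadditive over unions of classes, so it suffices to bound the sum of one cell by $2e^2$. Fix $\theta^\circ$ in the cell, and let $r_i=\sup_\theta|\theta_i-\theta_i^\circ|$ over the cell. Draw labels from $f_{\theta^\circ}$ along the tree, and put
$$p_t=f_{\theta^\circ}(x_t),\qquad\zeta_t=\frac{y_t-p_t}{p_t(1-p_t)},\qquad G_i=\frac1T\sum_t\xi_i(x_t)\zeta_t.$$
The likelihood ratio of $f_\theta$ to $f_{\theta^\circ}$ in round $t$ is $1+(f_\theta(x_t)-p_t)\zeta_t$. By $1+u\le e^u$ and convexity of the exponential, the Shtarkov sum of the cell is at most
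$$\mathbb E\exp\Big(\sum_ir_i|G_i|\Big)\le\frac1D\sum_i\mathbb E\big[e^{Dr_iG_i}+e^{-Dr_iG_i}\big].$$

Each $Dr_iG_i$ is a sum of martingale differences. By (1), the $t$-th difference has magnitude at most $\sqrt{p_t/T}\,|\zeta_t|$. Since $1/T\le p_t\le1/2$, it is bounded by $1$ and has conditional variance at most $2/T$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{\pm Dr_iG_i}\le(1+2/T)^T\le e^2$. ∎

### C.2 Proof of Theorem 4.1

**The polytope.** Write each output bit of $\Phi(\cdot,j)$ as a NAND formula with at most $A=\lambda^{O(1)}$ leaves, each leaf being a key bit or a constant. Fix an integer $h>2/\varepsilon$, let $b=\lambda A$, and take the complete $b$-ary tree of depth $h$. Write $|v|$ for the depth of a node $v$.

Each node $v$ has key variables $s_v\in[0,1]^\lambda$. If $v$ is the $j$-th child of $u$, add a copy of the formulas for $\Phi(s_u,j)$ and equate their outputs with $s_v$. Each gate, with inputs $a,a'$, has a variable $o\in[0,1]$ constrained by
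$$o\ge1-a,\qquad o\ge1-a',\qquad o\le2-a-a'.$$
These constraints define $K\subseteq[0,1]^d$, where $\lambda b^h\le d\le2b^{h+1}$. In particular, $A^h\le d$. Every Boolean root key extends to a Boolean point of $K$.

For any Boolean $a_*,a_*'$, the gate constraints imply
$$|o-\mathrm{NAND}(a_*,a'_*)|\le|a-a_*|+|a'-a'_*|.$$
Induction over formulas and then over levels gives a stability property:

(S) If $\|s_v-\sigma\|_\infty\le\delta$ for a Boolean $\sigma$, then every key in the subtree of $v$ is within $A^h\delta\le d\delta$, in $\ell_\infty$, of the Boolean key derived from $\sigma$.

**The class.** For a leaf $\ell$, let $\mathrm{Left}(\ell)$ be the set of left siblings of nodes on the path from the root to $\ell$. A context is a triple $x=(\ell,i,\sigma)$, where $i\in[\lambda]$ and $\sigma$ assigns an arbitrary $\sigma_v\in\{0,1\}^\lambda$ to each $v\in\mathrm{Left}(\ell)$. Set
$$\beta_{h+1}=d^2,\qquad\beta_k=d^5\beta_{k+1}^2\quad(1\le k\le h),\qquad T=d^5\beta_1=d^{7\cdot2^h}.$$
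Define $f_\theta=g_\theta/T$, where
$$g_\theta(x)=1+\beta_{h+1}\,s_\ell(i)+\sum_{v\in\mathrm{Left}(\ell)}\beta_{|v|}\,\|s_v-\sigma_v\|_1.$$
Since $\sigma_v$ is Boolean, this is affine in $\theta\in[0,1]^d$. Also $1\le g_\theta\le1+d\beta_1\le T/2$. This proves property 1.

**The cells.** Given $\theta\in K$, let $\delta_v$ be the $\ell_\infty$ distance from $\hat s_v$ to $\{0,1\}^\lambda$. Declare the root *open*. Declare a child $v$ of an open node open if it is not a leaf and $\delta_v$ is a record among its siblings, read from left to right. The *description* of $\theta$ lists $\hat s_v$ for all children $v$ of open nodes, in breadth-first order. Points with the same description form a cell.

The description determines the open nodes as it is read. There are $O(\log^{h-1}T)$ open nodes, and each contributes $b\lambda$ numbers with at most $T^2+1$ possible values. Hence
$$\log\mathcal N=O(b\lambda\log^hT).$$

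**Verifying (1).** Take $D=d$, points $\theta,\theta^\circ$ in one cell, and a context $x=(\ell,i,\sigma)$. Let $v$ be the first node on the path to $\ell$ that is not open, and let $k=|v|$.

The keys in $\mathrm{Left}(\ell)$ of depth at most $k$ are listed in the description. Their coordinates differ by at most $\gamma$ and have coefficients at most $\beta_1$ in absolute value. Since $\beta_1\gamma\le1/d$ and $g_{\theta^\circ}\ge1$, they satisfy (1). If $k=h$, then $s_\ell$ is listed too, and we are done.

If $k<h$, then $\delta_v$ is not a record. We claim that
$$g_{\theta^\circ}(x)\ge\beta_k\delta_v/2.\tag{4}$$
This is clear if $\delta_v=0$. Otherwise $v$ has a left sibling $v'$ with $\delta_{v'}\ge\delta_v/2$. Whatever $\sigma_{v'}$ is, we have $\|s^\circ_{v'}-\sigma_{v'}\|_1\ge\delta_{v'}-\gamma$, and (4) follows from $\beta_k\gamma\le1$.

All remaining variables of $g_\theta(x)$ belong to keys in the subtree of $v$, and have coefficients at most $\beta_{k+1}$ in absolute value. Both $s_v$ and $s_v^\circ$ are within $\delta_v+\gamma$ of one Boolean vector. By (S), the left side of (1) is at most $2d\beta_{k+1}(\delta_v+\gamma)$. Using $\delta_v\le\sqrt{\delta_v}$ and (4), for $d\ge32$ this is at most
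$$2d\beta_{k+1}\sqrt{\frac{2g_{\theta^\circ}(x)}{\beta_k}}+\frac1{2d}=\frac{2\sqrt2}{d^{3/2}}\sqrt{g_{\theta^\circ}(x)}+\frac1{2d}\le\frac{\sqrt{g_{\theta^\circ}(x)}}d.$$

So Lemma 4.2 applies. With Proposition 2.3 and $b\lambda\le b^2\le d^{2/h}$, it gives $\mathcal R_T(\mathcal F)=O(d^{2/h}\log^hd)$. This proves property 2 for large $d$.

**The lower bound.** Let $\theta^*$ be the Boolean point generated by a uniform root key. Visit the leaves from left to right. At leaf $\ell$, set $\sigma_v=s_v^*$ for $v\in\mathrm{Left}(\ell)$, and present each context $(\ell,i,\sigma)$ for $N=\lfloor T/(\lambda b^h)\rfloor\ge T/(2d)$ rounds. Draw the labels from $f_{\theta^*}$, which here equals $(1+d^2s_\ell^*(i))/T$. Fill any leftover rounds with a fixed context and labels from $f_{\theta^*}$. Their expected contribution to the regret against $f_{\theta^*}$ is nonnegative.

Apply Lemma 2.5 to the block of leaf $\ell$, with $z=s_\ell^*$, $m=\lambda$ and $L=1$. Let $V$ consist of $\sigma$ and all earlier rounds. Here $z$ is only pseudorandom. The proof of the lemma uses uniformity of $z$ solely in the comparison experiment, so it suffices that $(V,z)$ be indistinguishable from a pair whose second entry is uniform and independent of the first.

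Every key used in earlier rounds lies in the subtree of a node of $\mathrm{Left}(\ell)$. Hence $V$ can be sampled efficiently from $\sigma$. Now descend the path to $\ell$, at each step replacing the $b$ children's keys by independent uniform strings. At each step the parent's key is uniform and is not otherwise used in $(\sigma,z)$. So $h$ applications of Assumption 2.2 show that $(\sigma,z)$ is indistinguishable from uniform, as required.

Condition 1 is immediate. For condition 3, guess $z_i=1$ exactly when a label $1$ occurs under the context $(\ell,i,\sigma)$. The error probability is at most
$$N/T+e^{-Nd^2/T}\le(\lambda b^h)^{-1}+e^{-d/2}=o(1).$$
Summing over the leaves, the expected regret is at least
$$(1-o(1))\,\lambda b^h\log2\ge(d/2)^{h/(h+1)}\ge d^{1-\varepsilon}$$
for large $d$. This proves property 3. ∎

### C.3 Proof of Theorem 4.3

**Parameters.** Choose $\tau\in(0,2\alpha-1)$ with $2\tau/(1+\tau)>\kappa$. Let $B=\lceil\exp(\lambda^\tau)\rceil$ and $J=B^2$. Apply Lemma 3.2 with $\epsilon=1/(\lambda J)$, and put
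$$m=BW,\qquad d=J(n+m)+1,\qquad T=d^{15}.$$
Then $\log d=O(\lambda^{(1+\tau)/2}\log^2\lambda)=o(\lambda^\alpha)$, so Assumption 2.1 covers circuits of size polynomial in $d$. Also $Jm=(1-o(1))d$.

**The design.** For $j\in[J]$, draw an independent uniform key $s_j$ and encrypt uniform bits $z_{j,1},\dots,z_{j,m}$ under it. Let $\psi_{j,i}$ and $\omega_{j,i}$ be the vectors and defects given by Lemma 3.2. Split $[J]$ into $B$ consecutive groups of size $B$.

The parameter $\theta$ consists of vectors $u_j\in\mathbb R^n$ and scalars $v_{j,i}$. Its $d-1$ coordinates are nonnegative and sum to at most $d$. For a group $G$, write $t_{G,i}=\sum_{j\in G}v_{j,i}$. For $j\in G$, define $f_\theta(j,i)=g_\theta(j,i)/T$, where
$$g_\theta(j,i)=1+d^3\big(\langle\psi_{j,i},u_j\rangle+2Wv_{j,i}\big)+d^{12}\sum_{G'\text{ before }G}t_{G',i}.$$
Since $W\le d$, we have $1\le g_\theta\le1+2d^5+d^{13}\le T/2$.

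The parameter set is a simplex with $d$ vertices, and $f_\theta$ is affine in $\theta$. Taking the vertices as experts identifies each pair $(j,i)$ with a context for $\mathcal M_d$. In stage $j=1,\dots,J$, present each context $(j,i)$ for $N=\lfloor T/(Jm)\rfloor\ge T/(2d)$ rounds. Repeat any one context in the leftover rounds.

**The Shtarkov sum.** Treat the $t_{G,i}$ as additional coordinates, so that Lemma 4.2 can be used with $D=2d$. Describe $\theta$ by the rounded values of all $u_j$ and all $t_{G,i}$. In addition, list $\hat v_{j,i}$ for $j\in G$ whenever $\hat t_{G,i}$ is a record in the sequence $(\hat t_{G,i})_G$. Since $Jn\le mB$, the description has $O(mB\log T)$ entries, and $\log\mathcal N=O(mB\log^2T)$.

Listed coordinates satisfy (1) because $d^{12}\gamma\le1/(2d)$. An unlisted $v_{j,i}$, with $j\in G$, lies in $[0,\hat t_{G,i}+\gamma]$. It appears only at the context $(j,i)$, with coefficient at most $2d^4$. Since $\hat t_{G,i}$ is not a record, the argument for (4) gives $g_{\theta^\circ}(j,i)\ge d^{12}\hat t_{G,i}/2$. Using $\hat t_{G,i}\le d$, for large $d$,
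$$2d^4(\hat t_{G,i}+\gamma)\le\frac{2\sqrt2}{d^{3/2}}\sqrt{g_{\theta^\circ}(j,i)}+2d^4\gamma\le\frac{\sqrt{g_{\theta^\circ}(j,i)}}{2d}.$$
So (1) holds, and every realization of the design satisfies
$$\log S_T(\mathcal M_d|x_{1:T})=O\big(d\log^2T/B\big)\le d\exp\big(-(\log d)^\kappa\big).$$
The last step holds for large $\lambda$ because $(\log d)^\kappa+\log\log T=o(\lambda^\tau)$.

**The lower bound.** Set $u_j^*=\varphi(s_j)$ and $v^*_{j,i}=\omega_{j,i}/(2W)$. All coordinates lie in $[0,1]$, so $\theta^*$ is admissible. Draw all labels from $f_{\theta^*}$, for which
$$g_{\theta^*}(j,i)=1+d^3(W+z_{j,i})+d^{12}\sum_{G'\text{ before }G}t^*_{G',i}.$$

Apply Lemma 2.5 to stage $j$, with $z=(z_{j,i})_{i\le m}$ and $L=1$. Let $V$ consist of the whole design and the labels and defects of earlier stages. Those labels and defects are independent of the key, plaintexts and ciphertexts of stage $j$. Conditions 1 and 2 therefore follow as in Appendix B.2.

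For each $i$, the last sum above vanishes with probability at least $1-J\epsilon=1-1/\lambda$. In that case, $T$ times the empirical frequency of label $1$ has mean $g_{\theta^*}(j,i)\le3d^4$ and variance at most $3d^4T/N\le6d^5$. The two possible means differ by $d^3$. By Chebyshev's inequality, $z_{j,i}$ is recovered with error probability at most $24/d$, which gives condition 3.

The leftover rounds have nonnegative expected contribution. Summing over the stages, the expected regret is at least $(1-o(1))\,Jm\log2\ge d/2$ for large $\lambda$. ∎
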